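\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\LARGE \bf The Exact Optimal $\mathcal H_\infty$ Gain of Discrete-Time $k$-Nearest Neighbor Vehicle Platoons with Communication Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best robustness to disturbances that any controller can give a $k$-nearest neighbor platoon with relative measurements, when information travels one hop per sampling period $\tau$. The vehicles are discrete-time single integrators (velocity tracking) or double integrators (network formation), measurements are exact, and control effort is not penalized. For every platoon length, every $k$ and every placement of the reference vehicles, the least gain from disturbances to tracking errors equals the norm of an explicit triangular matrix. The minimum is over all causal controllers with this information, including nonlinear and time-varying ones. It is attained by a linear time-invariant controller, written in closed form in terms of singular vectors. This gives the exact number of reference vehicles needed for any achievable gain. The solution also covers cubic formations with reference vehicles on the boundary. For continuous-time platoons with a delay $\tau$ per hop, the same formula is correct to within $\tau/2$ for velocity tracking, and asymptotically exact for network formation as the distance to the reference vehicles grows.
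\end{abstract}

\section{Introduction}

A vehicle in a platoon usually senses only its motion relative to nearby vehicles. It learns about the reference motion through a chain of communication links, each of which adds delay. A disturbance that pushes a long stretch of vehicles together therefore goes unnoticed for some time, whatever controller is used. This paper computes exactly how much robustness is lost in this way, and constructs a controller that loses no more.

Limits on platoon performance have been studied through string stability \cite{seiler,middleton} and network coherence \cite{bamieh}, mostly for classes of linear controllers. Farnam and Sarlette \cite{farnam} used the finite speed of information in discrete time to bound the spacing errors from below for all homogeneous controllers, including nonlinear ones. Our starting point is the work of Pirani, Hashemi, Simpson-Porco, Fidan and Khajepour \cite{pirani}, who analyzed the consensus protocol on the $k$-nearest neighbor platoon $\mathcal P(n,k)$. They found a trade-off between robustness to delay and robustness to disturbances, showed that $\lceil n/(2k+1)\rceil$ reference vehicles are needed for unit gain in velocity tracking, and proposed directed networks with non-homogeneous gains as the next step. Directed protocols without delay were later treated in \cite{directed}. These works give bounds or evaluate given protocols. They do not identify the best achievable gain.

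Finding that gain is a decentralized $\mathcal H_\infty$ problem with delays. Such problems are convex under quadratic invariance \cite{rotkowitz}, and their $\mathcal H_2$ versions have explicit solutions \cite{lamperski,lessard}. For the $\mathcal H_\infty$ norm, the closest results are numerical characterizations by linear matrix inequalities, for delay patterns \cite{matni} and for nested patterns \cite{scherer}. Closed-form optimal controllers are known for certain networks without communication delay \cite{bergeling}. To our knowledge, no explicit solution has been given for platoons with delayed relative information.

We optimize over all causal controllers that respect the delays. This class contains the directed and non-homogeneous protocols. The vehicles are integrators of order $\nu=1$ (velocity tracking) or $\nu=2$ (network formation), with exact measurements and no penalty on the input. Our contributions are as follows.
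\begin{itemize}
\item We solve the discrete-time problem. Give a maximal run of $L$ consecutive followers the length $L/k$ if it lies at an end of the platoon, and $L/(2k)$ otherwise. If $\ell$ is the largest such length, then the optimal gain is
\begin{equation}
\gamma^\star=\tau^\nu\left\|\left[(t-s+1)^{\nu-1}\sqrt{\frac{\ell-t}{\ell-s}}\,\right]_{0\le s\le t<\ell}\right\|,
\label{eq:intro}
\end{equation}
the spectral norm of a lower triangular matrix of order $\lceil\ell\rceil$. We construct an optimal controller that is linear and time-invariant, and that sends messages only away from the reference vehicles (Theorems \ref{thm:main} and \ref{thm:platoon}).
\item We find the least number of reference vehicles for every achievable gain (Corollary \ref{cor:count}). As $\ell\to\infty$, the optimal gain is asymptotic to $\tau\ell/j_0$ for velocity tracking, where $j_0\approx2.405$ is the first zero of the Bessel function $J_0$. For network formation it is asymptotic to $c\,(\tau\ell)^2$ with $c\approx0.140$.
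\item For continuous-time platoons with a constant delay per hop, we show that \eqref{eq:intro} is the optimal gain up to an error of at most $\tau/2$ when $\nu=1$, and up to a relative error $O(1/\ell)$ when $\nu=2$ (Theorem \ref{thm:cont}).
\end{itemize}

Sections \ref{sec:not} and \ref{sec:problem} give the notation and the model. Section \ref{sec:block} proves the spectral facts on which the controller rests. Section \ref{sec:opt} solves the control problem for a class of graphs, and Section \ref{sec:platoon} applies the solution to platoons and to continuous time. Examples and conclusions follow in Sections \ref{sec:ex} and \ref{sec:conc}.

\section{Notations and Definitions}
\label{sec:not}

Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a finite connected undirected graph with graph distance $\dist$. Its vertices are split into nonempty sets of reference vehicles $\mathcal R$ and followers $\mathcal F$. The \emph{depth} of a vehicle is its distance to $\mathcal R$. In $\mathcal P(n,k)$ the vertices are $1,\dots,n$, and $i\ne j$ are adjacent when $|i-j|\le k$.

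Signals vanish at negative times. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix, or the $2$-norm of a signal taken over time and vehicles. We write $z$ for the \emph{unit delay}. A rational function of $z$ is thus stable if it has no pole in $|z|\le1$, and it is $O(z^m)$ if it delays its input by at least $m$ steps.

We use the following standard \emph{likelihood ratio rule}. If $P$ and $Q$ are probability laws on the real line and $dP/dQ$ is nondecreasing, then there are random variables $X\sim P$ and $X'\sim Q$ with $X\ge X'$.

\section{Problem Statement}
\label{sec:problem}

\subsection{Velocity Tracking and Network Formation}

Follower $i$ has a control input $q_i$ and a disturbance $w_i$, and $\tau>0$ is the sampling period. In velocity tracking ($\nu=1$), $x_i$ is the deviation from the reference velocity, and
\begin{equation}
x_i(t+1)=x_i(t)+\tau\big(q_i(t)+w_i(t)\big).
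\label{eq:first}
\end{equation}
In network formation ($\nu=2$), $x_i$ is the deviation from the desired position, and
\begin{equation}
x_i(t+1)=x_i(t)+\tau u_i(t),\qquad u_i(t+1)=u_i(t)+\tau\big(q_i(t)+w_i(t)\big).
\label{eq:second}
\end{equation}
Initial errors are zero. As in \cite{pirani}, reference vehicles follow the reference exactly, so all of their signals are zero.

With $\xi_i(t)=\tau^{-\nu}x_i(t+\nu)$, both models become
\begin{equation}
(1-z)^\nu\xi=q+w,\qquad \|x\|=\tau^\nu\|\xi\|.
\label{eq:xi}
\end{equation}
Knowing the relative state of two vehicles up to time $t$ is equivalent to knowing the difference of their signals $\xi$ up to time $t-1$. We write $g(z)=(1-z)^{-\nu}=\sum_m g_mz^m$, so that $g_m=(m+1)^{\nu-1}$ for $m\ge0$ and $g_m=0$ for $m<0$.

\subsection{Admissible Controllers and the Robustness Notion}

Each vehicle measures its state relative to each neighbor. It can pass anything it knows to a neighbor in one sampling period.

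\begin{definition}
A controller is \emph{admissible} if each $q_i(t)$ is a function of
\begin{equation}
\xi_j(s)-\xi_{j'}(s),\qquad \{j,j'\}\in\mathcal E,\quad 0\le s\le t-1-\dist(i,j).
\label{eq:data}
\end{equation}
The function is arbitrary and may depend on $i$, $t$ and the network. The \emph{gain} of the controller is the least $\gamma\in[0,\infty]$ such that $\|x\|\le\gamma\|w\|$ for all square summable $w$. The infimum of the gains of admissible controllers is denoted by $\gamma^\star$.
\end{definition}

For a stable linear time-invariant (LTI) closed loop, the gain is the $\mathcal H_\infty$ norm from $w$ to $x$, which is the robustness measure of \cite{pirani}.

\section{The Largest Singular Value of a Block}
\label{sec:block}

In \cite{pirani}, robustness is governed by the grounded Laplacian. For optimal controllers this role passes to a matrix built from the numbers of followers at each depth.

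\begin{definition}
A nonempty set $B\subseteq\mathcal F$ is a \emph{block} if it contains all neighbors of each of its vehicles of depth at least $2$. Let $D$ be the largest depth in $B$. The \emph{layer} $B_a$ consists of its vehicles of depth $a$. We put
\[
n_a=|B_a|,\qquad S_t=\bigcup_{a>t}B_a,\qquad N_t=|S_t|,\qquad h_a=\frac{n_a}{N_{a-1}}.
\]
The block is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] For $2\le a\le D$, some probability law on the edges between $B_a$ and $B_{a-1}$ has uniform marginals on both layers.
\item[(R2)] For $1\le a\le D$, $h_a$ is nondecreasing and $(D-a)h_a$ is nonincreasing.
\end{itemize}
\end{definition}

Condition (R1) is known in combinatorics as the normalized matching property. In any block the layers $B_1,\dots,B_D$ are nonempty. Since depth changes by at most one along an edge,
\begin{equation}
i\in S_t,\quad 0\le s\le t,\quad \dist(i,j)\le t-s\quad\Longrightarrow\quad j\in S_s.
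\label{eq:cone}
\end{equation}
Let $G=[g_{t-s}]_{t,s=0}^{D-1}$ and $N=\diag(N_0,\dots,N_{D-1})$, and define
\begin{equation}
\Lambda_\nu(B)=\|N^{1/2}GN^{-1/2}\|=\max_{\varphi\ne0}\frac{\|G\varphi\|_N}{\|\varphi\|_N},
\qquad \|\varphi\|_N^2=\sum_{t=0}^{D-1}N_t\varphi_t^2 .
\label{eq:Lambda}
\end{equation}

\subsection{Regular Blocks}

A \emph{gap} of $\mathcal P(n,k)$ is a maximal run of consecutive followers. A gap of $L$ vehicles has \emph{length} $\ell=L/k$ if it contains vehicle $1$ or $n$, and $\ell=L/(2k)$ otherwise.

The \emph{cubic formation} of dimension $d$ has vertex set $\{0,\dots,L+1\}^d$, with $i\ne j$ adjacent when $\|i-j\|_\infty\le k$. Its followers are $\{1,\dots,L\}^d$, and its length is $\ell=L/(2k)$.

\begin{proposition}
\label{prop:regular}
Every gap of a platoon, and the follower set of every cubic formation, is a regular block. It has $D=\lceil\ell\rceil$, and $N_t$ is proportional to $(\ell-t)^d$ for $t<D$, where $d=1$ for a gap.
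\end{proposition}

\begin{IEEEproof}
A vehicle of depth at least $2$ is more than $k$ positions from every reference vehicle, which gives the block property. Represent each follower by a unit cell, so that the block fills the cube $\|X\|_\infty<k\ell$. For an end gap use the interval $(0,k\ell)$, with the origin at the end of the platoon. Then $S_t$ fills the part where $\|X\|_\infty<k(\ell-t)$. This gives $D$ and $N_t$.

A uniform point of a layer has the form $\rho\Theta$. The radius $\rho=\|X\|_\infty$ has density proportional to $\rho^{d-1}$, and the direction $\Theta$ is independent of $\rho$ and has the same law for all layers. Let $\rho$ and $\rho'$ be the radii for layers $a-1$ and $a$. The density of $\rho'+k$ relative to that of $\rho$ is proportional to $(1-k/r)^{d-1}1_{r>k}$ at the point $r$, and this is nondecreasing. We can therefore couple the radii so that $\rho'\le\rho\le\rho'+k$. The points $\rho\Theta$ and $\rho'\Theta$ are then within distance $k$. Almost surely they are interior points of cells, and these cells are adjacent vehicles. This proves (R1).

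For (R2), let $j=D-a$ and $f=\ell-D+1\in(0,1]$. We have $h_D=1$. For $j\ge1$, put $\theta_j=1-1/(j+f)$. Then
\[
h_{D-j}=1-\theta_j^d,\qquad jh_{D-j}=\frac{j}{j+f}\,(1+\theta_j+\dots+\theta_j^{d-1}).
\]
The first quantity decreases with $j$ and the second increases.
\end{IEEEproof}

\subsection{The Singular Vector}

In the rest of this section $B$ is a regular block and $\Lambda=\Lambda_\nu(B)$.

\begin{lemma}
\label{lem:perron}
There is a positive vector $\varphi\in\mathbb R^D$ such that $y=G\varphi$ satisfies
\begin{equation}
\sum_{s=t}^{D-1}g_{s-t}N_sy_s=\Lambda^2N_t\varphi_t,\qquad 0\le t<D.
\label{eq:eig}
\end{equation}
The sequence $y_t$ is strictly increasing, and the ratios $y_{t-1}/y_t$ are nondecreasing.
\end{lemma}

\begin{IEEEproof}
The case $D=1$ is immediate. For $D\ge2$, let $\epsilon=g_{D-1}N_{D-1}/\sum_{m<D}g_mN_m\in(0,1)$ and
\[
\Omega=\{\mu\in\mathbb R^D:\ \mu_0=1,\ \ 1-\epsilon\ge\mu_1\ge\dots\ge\mu_{D-1}\ge0\}.
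\]
Given $\mu\in\Omega$, set $\kappa_0=0$ and, for $t\ge1$,
\[
\kappa_t=1-\mu_t\quad(\nu=1),\qquad \kappa_t=\frac{1-\mu_t}{2-\kappa_{t-1}}\quad(\nu=2).
\]
By induction, $0<\kappa_1\le\dots\le\kappa_{D-1}\le1$. Define $y_0=1$ and $y_t=y_{t-1}/\kappa_t$. The recursion says that $((1-z)^\nu y)_t=\mu_ty_t$. Hence $y=G\varphi$ with $\varphi_t=\mu_ty_t$. Put
\[
U_t=\sum_{m=0}^{D-1-t}g_m\,\frac{N_{t+m}}{N_t}\,\frac{y_{t+m}}{y_t}>0 .
\]
Both $N_{t+1}/N_t=1-h_{t+1}$ and $y_{t+1}/y_t$ are nonincreasing in $t$. So is each term of $U_t$, and hence $U_t$ itself. The last term of $U_0$ has no counterpart in $U_1$, and it is at least $\epsilon U_0$ because $y$ is nondecreasing. Thus $U_1\le(1-\epsilon)U_0$.

It follows that $\mu\mapsto U/U_0$ maps the compact convex set $\Omega$ continuously into itself. By Brouwer's theorem it has a fixed point. At this point $\varphi$ is positive and $N^{-1}G^TNG\varphi=U_0\varphi$. The matrix $N^{-1}G^TNG$ has positive entries and spectral radius $\Lambda^2$, so the Perron--Frobenius theorem gives $U_0=\Lambda^2$. Finally, $y_{t+1}-y_t\ge\varphi_{t+1}>0$.
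\end{IEEEproof}

\subsection{Dividing the Disturbance Energy Among the Layers}

For $1\le b\le a\le D$, define
\begin{equation}
\omega_a(t)=\frac{1}{\Lambda^2\varphi_t}\sum_{s=t}^{a-1}g_{s-t}y_s\quad(0\le t<a),
\qquad \delta_{ab}=\omega_a(b-1)-\omega_a(b),
\label{eq:omega}
\end{equation}
with $\omega_a(t)=0$ for $t\ge a$. The $\omega_a$ are the weights that Schur's test produces for the first $a$ rows of $G$. The number $\delta_{ab}$ will be the share of the disturbance energy at depth $b$ that is allotted to one vehicle at depth $a$. The main point is that these shares are nonnegative.

\begin{lemma}
\label{lem:shares}
We have $\delta_{ab}\ge0$, and
\begin{equation}
\sum_{b=t+1}^{a}\delta_{ab}=\omega_a(t),\qquad \sum_{a=b}^{D}n_a\delta_{ab}=n_b .
\label{eq:budget}
\end{equation}
\end{lemma}

\begin{IEEEproof}
The first sum telescopes. Since $\sum_{a>s}n_a=N_s$, equation \eqref{eq:eig} gives $\sum_an_a\omega_a(t)=N_t$ for $t<D$, and both sides vanish for $t=D$. Taking differences gives the second sum. It remains to show that each $\omega_a(t)$ is nonincreasing in $t$.

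\emph{Step 1: the case $a=D$.} Reverse the indices by writing $\bar y_j=y_{D-1-j}$ and $\bar N_j=N_{D-1-j}$. For $0\le r<D$, let $\pi_r$ be the probability law on $\{0,\dots,r\}$ proportional to $g_{r-j}\bar y_j$, with expectation $\mathbb E_r$. By \eqref{eq:eig},
\begin{equation}
\frac{1}{\omega_D(D-1-r)}=\frac{\mathbb E_r\bar N}{\bar N_r}.
\label{eq:mean}
\end{equation}
We show that the right side is nonincreasing in $r$. For $j\ge1$, put
\[
\eta_j=j\Big(1-\frac{\bar y_j}{\bar y_{j-1}}\Big),\qquad
\chi_j=j\Big(1-\frac{\bar N_{j-1}}{\bar N_j}\Big)=jh_{D-j},
\]
and let $\chi_0=0$. The sequence $\eta$ is nondecreasing by Lemma \ref{lem:perron}, and $\chi$ is nondecreasing by (R2).

For $r\le D-2$, draw $J$ from $\pi_{r+1}$. Let $J'=J-1$ with probability $J/(r+1)$, and $J'=J$ otherwise. This is the backward step of a P\'olya urn. Using $(m+1)g_{m+1}=(m+\nu)g_m$, we find that for $0\le j\le r$ the probability of $J'=j$ is proportional to
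\[
(r+1-j)g_{r+1-j}\bar y_j+(j+1)g_{r-j}\bar y_{j+1}
=g_{r-j}\bar y_j\,(r+\nu+1-\eta_{j+1}).
\]
The law of $J'$ therefore has a nonincreasing density relative to $\pi_r$. Since $\bar N$ is increasing, the likelihood ratio rule gives $\mathbb E\bar N_{J'}\le\mathbb E_r\bar N$. On the other hand,
\[
\mathbb E[\bar N_{J'}\mid J]=\bar N_J\Big(1-\frac{\chi_J}{r+1}\Big)
\ge\bar N_J\Big(1-\frac{\chi_{r+1}}{r+1}\Big)=\bar N_J\frac{\bar N_r}{\bar N_{r+1}} .
\]
Together these give $\mathbb E_{r+1}\bar N/\bar N_{r+1}\le\mathbb E_r\bar N/\bar N_r$. By \eqref{eq:mean}, $\omega_D(t)$ is nonincreasing in $t$.

\emph{Step 2: the case $a<D$.} For $t<D$, let $P_t$ be the law on $\{t,\dots,D-1\}$ proportional to $g_{s-t}y_s$. Then $\omega_a(t)=\omega_D(t)P_t(\{s<a\})$. The density of $P_{t+1}$ relative to $P_t$ is proportional to $g_{s-t-1}/g_{s-t}$, which is nondecreasing in $s$. Hence $P_t(\{s<a\})$ is nonincreasing in $t$, and so is $\omega_a(t)$.
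\end{IEEEproof}

\section{Optimal Robustness to Disturbances}
\label{sec:opt}

\subsection{A Lower Bound for Every Controller}

We apply a common disturbance to a set of vehicles that shrinks at the speed of information. An argument of this kind, with a different disturbance and output, appears in \cite{farnam}.

\begin{proposition}
\label{prop:lower}
For every block $B$, regular or not, $\gamma^\star\ge\tau^\nu\Lambda_\nu(B)$.
\end{proposition}

\begin{IEEEproof}
Take an admissible controller with finite gain. For $w=0$ it gives $\xi=0$ and $q=0$. Hence $q_i(t)=0$ whenever the data \eqref{eq:data} vanish.

Let $\varphi\in\mathbb R^D$ and $y=G\varphi$. Put $w_i(t)=\varphi_t$ for $0\le t<D$ and $i\in S_t$, and $w_i(t)=0$ otherwise. We show by induction on $t$ that $q_i(t)=0$ and $\xi_i(t)=y_t$ for all $i\in S_t$.

For each datum in \eqref{eq:data}, both $j$ and $j'$ are within distance $t-s$ of $i$. They lie in $S_s$ by \eqref{eq:cone}, so the datum equals $y_s-y_s=0$. Thus $q_i(t)=0$. Since $i\in S_s$ for every $s\le t$, we get $\xi_i(t)=\sum_sg_{t-s}\varphi_s=y_t$.

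Therefore $\|\xi\|\ge\|y\|_N$, while $\|w\|=\|\varphi\|_N$. The result follows from \eqref{eq:xi} and \eqref{eq:Lambda}.
\end{IEEEproof}

\subsection{An Optimal Controller}

Fix a regular block, with $\Lambda$, $\varphi$, $y$ and $\delta_{ab}$ as in Section \ref{sec:block}. Let $\Phi_b(z)=\sum_{t<b}\varphi_tz^t$ and $Y_a(z)=\sum_{t<a}y_tz^t$. For $1\le b\le a\le D$, define
\begin{equation}
T_{ab}(z)=\Lambda^2\delta_{ab}\,\frac{\Phi_b(1/z)}{Y_a(1/z)},
\qquad
K_{ab}(z)=(1-z)^\nu\sum_{c=b}^{a}T_{ac}(z)-1 .
\label{eq:TK}
\end{equation}
The function $T_{ab}$ will be the closed-loop response at depth $a$ to disturbances at depth $b$. Its form is modeled on the classical solution of the Carath\'eodory--Fej\'er problem as a ratio of singular vectors; see \cite{sarason}. Here the two vectors are truncated at different depths.

\begin{lemma}
\label{lem:T}
The following hold for $1\le b\le a\le D$.
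\begin{enumerate}
\item[(i)] $T_{ab}$ is stable and is $O(z^{a-b})$.
\item[(ii)] $K_{ab}$ is stable and is $O(z^{a-b+1})$.
\item[(iii)] For $|z|=1$ and all $v\in\mathbb C^a$,
\[
\Big|\sum_{b=1}^aT_{ab}(z)v_b\Big|^2\le\Lambda^2\sum_{b=1}^a\delta_{ab}|v_b|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) Let $Q(z)=z^{a-1}Y_a(1/z)=y_{a-1}+y_{a-2}z+\dots+y_0z^{a-1}$. Since $y$ is positive and strictly increasing,
\[
(1-z)Q(z)=y_{a-1}-\sum_{m=1}^ac_mz^m,\qquad c_m>0,\quad \sum_mc_m=y_{a-1}.
\]
In $|z|\le1$ this vanishes only at $z=1$, and $Q(1)>0$. So $Q$ has no zero in the closed disc (the Enestr\"om--Kakeya argument). As $z^{b-1}\Phi_b(1/z)$ is a polynomial, (i) follows.

(ii) By \eqref{eq:budget} and \eqref{eq:omega},
\[
\Lambda^2\sum_{b=1}^a\delta_{ab}\Phi_b(1/z)
=\Lambda^2\sum_{t=0}^{a-1}\omega_a(t)\varphi_tz^{-t}
=\sum_{t=0}^{a-1}\sum_{s=t}^{a-1}g_{s-t}y_sz^{-t}.
\]
The last expression consists of the nonpositive powers of $z$ in $g(z)Y_a(1/z)$. It therefore equals $g(z)Y_a(1/z)+O(z)$. Dividing by $Y_a(1/z)=z^{1-a}Q(z)$ gives
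\[
\sum_{c=1}^aT_{ac}=g+O(z^a).
\]
By (i), the terms with $c<b$ are $O(z^{a-b+1})$. Since $(1-z)^\nu g=1$, this proves (ii).

(iii) We first prove the identity
\begin{equation}
\Lambda^2\sum_{b=1}^a\delta_{ab}\Phi_b(z)\Phi_b(1/z)=Y_a(z)Y_a(1/z).
\label{eq:energy}
\end{equation}
Both sides are unchanged by $z\mapsto1/z$, so it suffices to compare the coefficients of $z^m$ for $m\ge0$. On the left this coefficient is
\[
\Lambda^2\sum_{t=m}^{a-1}\omega_a(t)\varphi_t\varphi_{t-m}
=\sum_{s=m}^{a-1}y_s\sum_{t=m}^{s}g_{s-t}\varphi_{t-m}
=\sum_{s=m}^{a-1}y_sy_{s-m},
\]
which is the coefficient on the right. Now let $|z|=1$. Because $\delta_{ab}\ge0$, the Cauchy--Schwarz inequality gives
\[
\Big|\sum_bT_{ab}v_b\Big|^2\le\frac{\Lambda^4}{|Y_a|^2}\Big(\sum_b\delta_{ab}|\Phi_b|^2\Big)\Big(\sum_b\delta_{ab}|v_b|^2\Big),
\]
and \eqref{eq:energy} completes the proof.
\end{IEEEproof}

We now define a matrix $M$ indexed by the block. For $i\in B_a$ with $a\ge2$ and $j\in B_{a-1}$, let $M_{ij}$ be $n_a$ times the probability of the edge $\{i,j\}$ in (R1). All other entries are zero. For $1\le b\le a$ and $i\in B_a$, row $i$ of $M^{a-b}$ is a probability vector supported on vehicles of $B_b$ within distance $a-b$ of $i$. Moreover,
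\begin{equation}
\sum_{i\in B_a}(M^{a-b})_{ij}=\frac{n_a}{n_b},\qquad j\in B_b .
\label{eq:columns}
\end{equation}
The signal $((I-M)\xi)_j$ is a combination of relative measurements of vehicle $j$. For $j\in B_1$ it is the measurement relative to an adjacent reference vehicle. The controller is
\begin{equation}
e=(I-M)\big((1-z)^\nu\xi-q\big),\qquad
q_i=\sum_{b=1}^aK_{ab}(z)\,(M^{a-b}e)_i\quad(i\in B_a).
\label{eq:ctrl}
\end{equation}

\begin{theorem}
\label{thm:main}
Consider the dynamics \eqref{eq:first} or \eqref{eq:second} on a network whose followers are partitioned into regular blocks. Then
\[
\gamma^\star=\tau^\nu\max_B\Lambda_\nu(B),
\]
where $B$ runs over the partition. The LTI controller \eqref{eq:ctrl}, applied in each block, is admissible and has gain $\gamma^\star$.
\end{theorem}

\begin{IEEEproof}
The lower bound is Proposition \ref{prop:lower}. Under \eqref{eq:ctrl} the blocks do not interact, so we consider one block.

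\emph{Admissibility.} We use induction on $t$. By Lemma \ref{lem:T}(ii), $q_i(t)$ uses $e_j(s)$ only when $s\le t-1-\dist(i,j)$. The measurements in $e_j(s)$ are then among the data \eqref{eq:data}. The remaining terms of $e_j(s)$ are inputs $q_{j'}(s)$, where $j'$ is $j$ or a neighbor of $j$. For these, $s<t$ and $\dist(i,j')\le t-s$. By induction and the triangle inequality, they too are functions of the data \eqref{eq:data}.

\emph{Closed loop.} By \eqref{eq:xi}, $e=(I-M)w$. Fix $i\in B_a$ and let $v_b=(M^{a-b}w)_i$, so that $v_a=w_i$ and $v_0=0$. Then $(M^{a-b}e)_i=v_b-v_{b-1}$. Summation by parts gives $q_i=(1-z)^\nu\sum_bT_{ab}v_b-w_i$. Hence $\xi=T(z)w$, where the stable transfer matrix $T$ is given by
\begin{equation}
(Tw)_i=\sum_{b=1}^aT_{ab}(z)\,(M^{a-b}w)_i .
\label{eq:closed}
\end{equation}

\emph{Gain.} Let $|z|=1$ and $\hat w\in\mathbb C^B$. We apply Lemma \ref{lem:T}(iii) and Jensen's inequality, then \eqref{eq:columns}, and finally \eqref{eq:budget}:
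\begin{align*}
\sum_{i\in B}|(T\hat w)_i|^2
&\le\Lambda^2\sum_{a=1}^D\sum_{b=1}^a\delta_{ab}\sum_{i\in B_a}\sum_{j\in B_b}(M^{a-b})_{ij}|\hat w_j|^2\\
&=\Lambda^2\sum_{b=1}^D\Big(\sum_{a=b}^D\frac{n_a\delta_{ab}}{n_b}\Big)\sum_{j\in B_b}|\hat w_j|^2
=\Lambda^2\sum_{j\in B}|\hat w_j|^2 .
\end{align*}
Thus $\|T(z)\|\le\Lambda$ on the unit circle, and $\|x\|\le\tau^\nu\Lambda\|w\|$.
\end{IEEEproof}

\begin{remark}
A vehicle of depth $a$ needs to broadcast only $a+1$ signals, namely $q_i$ and $(M^ce)_i$ for $0\le c<a$. Only vehicles of depth $a+1$ use them. On the networks of Theorem \ref{thm:main}, nothing is gained from messages toward the reference vehicles, from nonlinearity, or from time variation.
\end{remark}

\subsection{Control Effort}

The optimal controller may use large inputs in a deep block. The next result shows that $\gamma^\star$ can be approached with an input gain that does not depend on the size of the network.

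\begin{proposition}
\label{prop:effort}
Under the assumptions of Theorem \ref{thm:main}, for every $0<\varepsilon\le1$ there is an admissible LTI controller with
\[
\|x\|\le(1+3\varepsilon)\gamma^\star\|w\|,\qquad \|q\|\le(3+9\varepsilon^{-2})\|w\| .
\]
\end{proposition}

\begin{IEEEproof}
Consider the filter
\[
H(\zeta)=\frac{1+2\varepsilon\zeta/(\varepsilon+\zeta)}{(1+\zeta)^2},
\qquad
1-H(\zeta)=\frac{\zeta^2}{(1+\zeta)^2}\Big(1+\frac{2}{\varepsilon+\zeta}\Big).
\]
For $\operatorname{Re}\zeta\ge0$ it satisfies $|H|\le1+2\varepsilon$, $|\zeta^\nu H|\le3$ and $|1-H|\le3|\zeta|^\nu/\varepsilon$.

Let $\Lambda=\gamma^\star/\tau^\nu$, choose $\sigma>0$ with $\sigma^\nu=\varepsilon^2\Lambda/3$, and put $F(z)=H(\sigma(1-z))$. This filter is stable, so replacing each $K_{ab}$ by $FK_{ab}$ preserves admissibility. The new closed loop is
\[
q=F\big((1-z)^\nu T-I\big)w,\qquad \xi=FTw+\frac{1-F}{(1-z)^\nu}\,w .
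\]
The two gains are at most $3\Lambda/\sigma^\nu+3$ and $(1+2\varepsilon)\Lambda+3\sigma^\nu/\varepsilon$, respectively. These are the stated bounds.
\end{IEEEproof}

\section{Robustness of $k$-Nearest Neighbor Platoons}
\label{sec:platoon}

\subsection{Optimal Gain and Number of Reference Vehicles}

For $\ell>0$, let $\Lambda_{\nu,d}(\ell)$ be the norm of the lower triangular matrix $C$ with entries
\[
C_{ts}=g_{t-s}\Big(\frac{\ell-t}{\ell-s}\Big)^{d/2},\qquad 0\le s\le t<\ell .
\]
Let $c_{\nu,d}$ be the least constant $c$ such that
\begin{equation}
\int_0^1\rho^dX(\rho)^2\,d\rho\le c^2\int_0^1\rho^dX^{(\nu)}(\rho)^2\,d\rho
\label{eq:hardy}
\end{equation}
for all $X$ whose derivatives of order $0,\dots,\nu-1$ vanish at $\rho=1$.

\begin{theorem}
\label{thm:platoon}
Consider $\mathcal P(n,k)$ with the dynamics \eqref{eq:first} or \eqref{eq:second} and any placement of the reference vehicles. If $\ell$ is the largest length of a gap, then
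\[
\gamma^\star=\tau^\nu\Lambda_{\nu,1}(\ell).
\]
For a cubic formation of dimension $d$ and length $\ell$, $\gamma^\star=\tau^\nu\Lambda_{\nu,d}(\ell)$.

The function $\Lambda_{\nu,d}$ equals $1$ on $(0,1]$, and is continuous and strictly increasing on $[1,\infty)$. As $\ell\to\infty$, $\Lambda_{\nu,d}(\ell)\sim c_{\nu,d}\ell^\nu$. Moreover $c_{1,d}=1/j_{(d-1)/2}$, where $j_\alpha$ is the first positive zero of the Bessel function $J_\alpha$.
\end{theorem}

\begin{IEEEproof}
For $\ell\le1$ we have $C=[1]$. On each interval $(D-1,D]$ with $D\ge2$, the entries of $C$ below the diagonal are continuous and strictly increasing in $\ell$. By the Perron--Frobenius theorem for $C^TC$, so is $\|C\|$. As $\ell$ decreases to $D-1$, $C$ tends to the direct sum of $[1]$ and the matrix for $\ell=D-1$, whose norm is at least $1$. This gives continuity at the integers. The formulas for $\gamma^\star$ now follow from Proposition \ref{prop:regular} and Theorem \ref{thm:main}.

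For $\ell\ge1$, consider the integral operator on $L^2(0,2)$ whose kernel equals $\ell^{1-\nu}C_{ts}$ on the cell $[\frac t\ell,\frac{t+1}\ell)\times[\frac s\ell,\frac{s+1}\ell)$ and vanishes outside these cells. Its norm is $\ell^{-\nu}\|C\|$. The kernels are bounded by $2$, and they converge almost everywhere to
\[
(\alpha-\beta)^{\nu-1}\Big(\frac{1-\alpha}{1-\beta}\Big)^{d/2}1_{0<\beta<\alpha<1}.
\]
The operators therefore converge in Hilbert--Schmidt norm. The substitution $\rho=1-\alpha$ shows that the limit has norm $c_{\nu,d}$.

For $\nu=1$, \eqref{eq:hardy} is the Poincar\'e inequality for radial functions on the unit ball of $\mathbb R^{d+1}$ that vanish on the boundary. The first Dirichlet eigenfunction of this ball is radial, and its eigenvalue is $j_{(d-1)/2}^2$.
\end{IEEEproof}

Thus $c_{1,1}=1/j_0\approx0.416$ and $c_{1,2}=1/\pi$. The number $c_{2,1}^{-2}$ is the least eigenvalue of $(\rho X'')''=\lambda\rho X$ with $X$ regular at $0$ and $X(1)=X'(1)=0$. Numerically, $c_{2,1}\approx0.140$.

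Theorem \ref{thm:platoon} also settles the joint choice of controller and reference vehicles. No gain below $\tau^\nu$ is possible while there is a follower. Every other level is covered by the following corollary.

\begin{corollary}
\label{cor:count}
Let $n\ge2$ and $\gamma\ge\tau^\nu$. Let $\ell_\gamma\ge1$ be the solution of $\tau^\nu\Lambda_{\nu,1}(\ell_\gamma)=\gamma$, and put $L_1=\lfloor k\ell_\gamma\rfloor$ and $L_2=\lfloor2k\ell_\gamma\rfloor$. The least number of reference vehicles with which some admissible controller achieves gain at most $\gamma$ on $\mathcal P(n,k)$ is
\[
\left\lceil\frac{n+L_2-2L_1}{L_2+1}\right\rceil .
\]
\end{corollary}

\begin{IEEEproof}
By Theorems \ref{thm:main} and \ref{thm:platoon}, gain at most $\gamma$ is achievable exactly when each end gap has at most $L_1$ vehicles and every other gap has at most $L_2$. With $m$ reference vehicles, this can be arranged if and only if $n-m\le2L_1+(m-1)L_2$.
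\end{IEEEproof}

\begin{remark}
For $\gamma=\tau^\nu$ the count is $\lceil n/(2k+1)\rceil$, the size of the minimally dense arrangement in \cite{pirani}. When $\ell_\gamma$ is an integer, it is $\lceil n/(2k\ell_\gamma+1)\rceil$.
\end{remark}

\subsection{Robustness to Time Delay in Continuous Time}

We now turn to the vehicle models of \cite{pirani}, namely $x_i^{(\nu)}=q_i+w_i$ in continuous time with zero initial errors. Each measurement and each hop is delayed by $\tau$. A controller is admissible if the closed loop is well posed and $q_i$ on $[0,t]$ is determined by the relative states measured by the vehicles $j$ on $[0,\,t-(1+\dist(i,j))\tau]$. This includes every consensus protocol whose feedback terms are delayed by $\tau$. Let $\gamma_c^\star$ be the infimum of the $L^2$ gains from $w$ to $x$, and put $\Lambda_0(B)=1$.

\begin{theorem}
\label{thm:cont}
If the followers are partitioned into regular blocks and $\nu\in\{1,2\}$, then
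\[
\tau^\nu\max_B\Big(\Lambda_\nu(B)-\frac\nu2\Lambda_{\nu-1}(B)\Big)\le\gamma_c^\star\le\tau^\nu\max_B\Lambda_\nu(B).
\]
In particular, $\gamma^\star-\tau/2\le\gamma_c^\star\le\gamma^\star$ for velocity tracking. For platoons with either dynamics, $\gamma_c^\star=(1-O(1/\ell))\gamma^\star$, uniformly in $n$, $k$ and $\tau$.
\end{theorem}

\begin{IEEEproof}
By rescaling time we may take $\tau=1$.

For the upper bound, use \eqref{eq:ctrl} with $e=(I-M)(x^{(\nu)}-q)$, and let $z$ be the delay by one time unit. Admissibility follows as in Theorem \ref{thm:main}. Again $e=(I-M)w$, so $q+w=(1-z)^\nu Tw$. In the Laplace variable $\zeta$, the closed loop is
\[
\Big(\frac{1-e^{-\zeta}}{\zeta}\Big)^\nu T(e^{-\zeta}).
\]
The scalar factor has modulus at most $1$ for $\operatorname{Re}\zeta\ge0$, which proves the bound.

For the lower bound, fix a block and take $\varphi$ and $y$ from Lemma \ref{lem:perron}. On $[m,m+1)$, for $0\le m<D$, apply the disturbance $\varphi_m$ to the vehicles of $S_m$. Let $w$ vanish otherwise. Let $X$ be the $\nu$-fold integral from $0$ of the step function $\varphi_{\lfloor t\rfloor}$.

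For a controller of finite gain, we claim that $q_i=0$ and $x_i=X$ on $[0,m+1]$ for all $i\in S_m$. Indeed, consider an edge $\{j,j'\}$ with $\dist(i,j)=r<m$. Vehicle $i$ has seen it only on $[0,m-r]$. By \eqref{eq:cone} both ends lie in $S_{m-r-1}$, so by induction they agree on that interval. Edges with $r\ge m$ have supplied no nonzero data. Hence $q_i$ is the same as for $w=0$, namely zero, and the claim follows.

Let $\bar X_m=\int_m^{m+1}X(t)\,dt$. Then $\|x\|\ge\|\bar X\|_N$ and $\|w\|=\|\varphi\|_N$. Direct integration gives $\bar X=\sum_r\beta_rz^ry$, with
\[
(\beta_0,\beta_1)=(\tfrac12,\tfrac12)\quad(\nu=1),\qquad
(\beta_0,\beta_1,\beta_2)=(\tfrac16,\tfrac23,\tfrac16)\quad(\nu=2).
\]
In both cases $\sum_r\beta_r=1$ and $\sum_rr\beta_r=\nu/2$. Since $N_t$ is decreasing, $z$ is a contraction for $\|\cdot\|_N$. Therefore
\[
\|y-\bar X\|_N\le\sum_r\beta_r\|(1-z^r)y\|_N\le\frac\nu2\|(1-z)y\|_N\le\frac\nu2\Lambda_{\nu-1}(B)\|\varphi\|_N .
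\]
As $\|y\|_N=\Lambda_\nu(B)\|\varphi\|_N$, the lower bound follows. The last assertion follows from the asymptotics in Theorem \ref{thm:platoon}.
\end{IEEEproof}

\begin{remark}
For the protocol of \cite{pirani}, increasing $k$ improves disturbance rejection but reduces the tolerable delay. For optimal controllers, the gain depends asymptotically only on $\tau\ell$, the time that reference information needs to reach the farthest follower. With the reference vehicles fixed, doubling $k$ compensates asymptotically for doubling $\tau$.
\end{remark}

\section{Examples}
\label{sec:ex}

All three examples concern velocity tracking.

\begin{example}
Take $\mathcal P(3,1)$ with the reference vehicle in front, and index the two followers by depth. Then $\ell=2$, $\Lambda=\sqrt2$, $\varphi=(1,1)$ and $y=(1,2)$. The shares are $\delta_{11}=\delta_{21}=\frac12$ and $\delta_{22}=1$. The optimal controller is
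\[
q_1=-z\,e_1,\qquad q_2=-\frac{3z^2}{2+z}\,e_1-\frac{z(1+2z)}{2+z}\,e_2 ,
\]
and the closed loop is
\[
T(z)=\begin{bmatrix}1&0\\[2pt] \dfrac{z}{2+z}&\dfrac{2(1+z)}{2+z}\end{bmatrix}.
\]
Its $\mathcal H_\infty$ norm is $\sqrt2$, in agreement with $\gamma^\star=\sqrt2\,\tau$.
\end{example}

\begin{example}
Consider $\mathcal P(36,4)$, the platoon simulated in \cite{pirani}, in discrete time. By Corollary \ref{cor:count}, gain $\tau$ requires four reference vehicles and gain $\sqrt2\,\tau$ requires three. With two reference vehicles the least possible $\ell$ is $9/4$, and the optimal gain is $\tau\Lambda_{1,1}(9/4)\approx1.60\,\tau$.
\end{example}

\begin{example}
Take $\mathcal P(n,1)$ in continuous time with one reference vehicle in front. The extreme eigenvalues of the grounded Laplacian satisfy $\lambda_{\min}\sim\pi^2/(4n^2)$ and $\lambda_{\max}\to4$. The delayed consensus protocol with control gain $k_u>0$ is asymptotically stable only if $k_u\tau\lambda_{\max}<\pi/2$ \cite{pirani}. Its gain at zero frequency is $1/(k_u\lambda_{\min})$. For every choice of $k_u$, its $\mathcal H_\infty$ norm is thus at least $(32/\pi^3-o(1))\,\tau n^2$. By Theorems \ref{thm:platoon} and \ref{thm:cont}, the optimal gain is $(1/j_0+o(1))\,\tau n$.
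\end{example}

\section{Summary and Conclusions}
\label{sec:conc}

For discrete-time single and double integrators with exact relative measurements and one hop of communication per step, we have found the optimal disturbance gain of every $k$-nearest neighbor platoon, together with an LTI controller that attains it (Theorems \ref{thm:main} and \ref{thm:platoon}). This determines the least number of reference vehicles for a prescribed gain (Corollary \ref{cor:count}). The optimum can be approached with control effort that is bounded independently of the platoon size (Proposition \ref{prop:effort}). In continuous time, the optimal gain is determined up to a term of lower order (Theorem \ref{thm:cont}).

The exact continuous-time value for a finite platoon remains open. So does the exact value on networks that cannot be partitioned into regular blocks, where Proposition \ref{prop:lower} gives only a lower bound. Measurement noise and limits on message size are further directions.

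\end{document}
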